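# A single-product proof of the sampling guarantee for greedy semantics-aware influence maximization

Claude

*Autonomous unpublished manuscript*

**Keywords:** Influence maximization; Reverse reachable sets; Greedy algorithm; Sampling size

## Abstract

Semantics-aware influence maximization (*SIM*) asks for $k$ seed users whose cascade has the largest expected value. Chen, Qu, Ying, Li and Shen solve it by greedy selection on independent reverse reachable sets, whose weights lie in $[0,1]$ and whose weighted coverage, multiplied by a coefficient $\mathcal C$, is an unbiased estimate of influence. Their main theorem gives an explicit number of samples that suffices for a $(1-1/e-\varepsilon)$-approximation with probability $1-\delta$. The existing proof combines two tail bounds and divides both the error and the failure probability between them. We prove the theorem, under the same assumptions, without these steps. Each seed set is assigned one product over the samples. This product is at least 1 for the greedy output, and it has a small expectation for every set that misses the guarantee, so Markov's inequality completes the proof. The argument is self-contained and gives the smaller sampling size $2(1-1/e)\,\mathcal C\log\big(\binom{|V|}{k}/\delta\big)/(\varepsilon^2 OPT_k)$. A standard stopping argument extends the guarantee to all larger sampling sizes simultaneously.

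## 1. Introduction

Information in a social network spreads from user to user, and a few well-placed users can start a large cascade. Influence maximization (*IM*) is the problem of finding such users [7]. In applications such as targeted marketing, some users are worth more than others. Chen et al. [5] model this by the *SIM* problem and solve it with the *GRIS-SIM* framework, which samples weighted reverse reachable (*RR*) sets and then picks seeds greedily.

The main theorem of that study [5, Theorem 2] states how many RR sets are enough. Its proof follows the analysis of the *IMM* algorithm [11], and its work comes from three sources:

- **Two tail bounds**: The optimal set must not be underestimated, and no poor set may be overestimated. Each direction uses its own concentration inequality.
- **Two error budgets**: The error $\varepsilon$ and the failure probability $\delta$ are each divided between these two events.
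- **Two sampling sizes**: Each event imposes its own requirement, and the division of $\varepsilon$ is tuned until the requirements agree.

All three arise because the two sets are estimated separately. We instead compare a candidate with the optimal set on each sample. The comparison is accurate enough because, whenever the greedy output is close to its worst-case ratio, it covers many of the same RR sets as the optimal set. For exact greedy selection on independent samples from a valid strategy (Definition 2), the contributions are these:

- We prove the theorem of [5] from the greedy step, three elementary estimates of a logarithm, and one application of Markov's inequality. No lemma of [5] and no Chernoff or martingale bound is used.
- The same proof gives a sampling size strictly below that of [5]. The improvement is by a bounded factor.
- The guarantee extends to all larger sampling sizes at once, so the size may be chosen after looking at the samples.

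Section 2 reviews earlier analyses, and Section 3 fixes the setting. The proof occupies Sections 4.1–4.3 and is followed by two consequences. Section 5 compares it with the existing proof, and Section 6 concludes.

## 2. Related work

Kempe et al. [7] formulated *IM* as a discrete optimization problem, and Borgs et al. [2] introduced reverse influence sampling. The analyses of the sampling size that are relevant here are of two types: (1) uniform estimation and (2) two-event arguments.

Uniform estimation shows that the samples approximate the influence of every size-$k$ set. Tang et al. [12] take this route, as do the recent studies of Seddighin [10, Section 4] and Zhang [15, Theorem 3.7]. These proofs are short once a Chernoff or Bernstein inequality is granted, but they do not reach the sampling size of [5]. For instance, the coefficient of $\log\binom{|V|}{k}$ is $8+2\varepsilon$ in [12], whereas its leading value in [5] is $2(1-1/e)$.

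The two-event argument is due to Tang et al. [11], and Chen et al. [5] adapt it to weighted samples. It is the closest earlier work. For independent samples, its martingale inequalities can be replaced by ordinary Chernoff bounds. That version is the simplest earlier proof of the full theorem known to us. W. Chen [4] observed that the argument treats only a fixed sampling size, although *IMM* uses a random one. He gave two workarounds and asked whether the analysis can be repaired without changing the algorithm. Section 4.4 gives such a repair.

Several of our ingredients are known. The two greedy inequalities in Lemma 1 come from the classical $1-1/e$ and $1/2$ analyses of Nemhauser, Wolsey and Fisher [6,9]. Products of the kind we use are the capital processes of testing by betting [13,14], and quadratic lower bounds on their logarithms appear in [3,14]. Comparing a candidate with the optimum on the same sample is familiar in statistical learning [1]. The step that we have not seen elsewhere is Lemma 2, which shows that the two greedy inequalities together force a suitable product to be at least 1.

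## 3. Preliminaries

### 3.1. Problem definition

Let $G=(V,E)$ be a directed graph in which node $v$ has a value $\mathcal M(v)\in[0,1]$. In the triggering model, each node independently draws a subset of its in-neighbors, and the edges from that subset to the node are called *live*. A seed set $S$ activates $v$, written $S\rightsquigarrow v$, if a live path, possibly of length zero, leads from $S$ to $v$. The expected influence of $S$ is

$$\sigma(S)=\sum_{v\in V}\Pr(S\rightsquigarrow v)\,\mathcal M(v).$$

**Problem Statement.** Given $1\le k\le |V|$, find a set of $k$ nodes that maximizes $\sigma$.

We fix an optimal set $S^\circ$ and write $OPT_k=\sigma(S^\circ)$. We assume $OPT_k>0$ throughout, since otherwise every set is optimal. Logarithms are natural. Table 1 collects the notation.

**Table 1.** Main notation.

| Notation | Description |
|---|---|
| $c$ | The ratio $1-1/e$, which is less than $0.64$ |
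| $N$ | The number $\binom{\lvert V\rvert}{k}$ of size-$k$ sets |
| $R_i,\ w_i$ | The $i$-th RR set and its weight |
| $x_i(S)$ | 1 if $S\cap R_i\neq\emptyset$, and 0 otherwise |
| $y_i$ | The indicator $x_i(S^\circ)$ |
| $Z(S)$ | The covered weight $\sum_{i=1}^{\theta}w_i\,x_i(S)$ among $\theta$ samples |
| $S^*$ | The greedy output |

### 3.2. GRIS-SIM review

**Definition 1** (Sampling Strategy [5])**.** A sampling strategy consists of weights $a_v\in[0,1]$ and a probability distribution $(b_v)$ on $V$. To draw a sample $(R,w)$, choose a root $v$ with probability $b_v$ and independently draw the live edges. Then $R$ is the set of nodes with a live path to $v$, and $w=a_v$.

**Definition 2** (Valid Strategy [5])**.** A strategy is valid with coefficient $\mathcal C$ if

$$\mathbb E[w_i\,x_i(S)]=\sigma(S)/\mathcal C\qquad\text{for all }S\subseteq V. \tag{1}$$

Since $OPT_k>0$, the coefficient is positive.

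**Algorithm 1** (*GRIS-SIM*, Algorithm 2 of [5]).

1. Draw $\theta$ independent samples $(R_i,w_i)$ with a valid strategy, and set $S_0=\emptyset$.
2. For $j=0,\dots,k-1$, form $S_{j+1}$ by adding to $S_j$ a node of $V\setminus S_j$ that increases $Z$ the most. Ties are broken arbitrarily.
3. Return $S^*=S_k$.

The theorem to be proved [5, Theorem 2] says that $\sigma(S^*)\ge(c-\varepsilon)OPT_k$ with probability at least $1-\delta$ whenever $\theta\ge\lambda/OPT_k$, where

$$\lambda=\frac{2\mathcal C}{\varepsilon^2}\Big(c\sqrt{\log(2/\delta)}+\sqrt{c\log(2N/\delta)}\Big)^2. \tag{2}$$

The claim is trivial if $\varepsilon\ge c$ or $\delta\ge1$. From now on, let $0<\varepsilon<c$ and $0<\delta<1$.

## 4. The single-product proof

### 4.1. Overview

Call a size-$k$ set $S$ *bad* if $\sigma(S)<(c-\varepsilon)OPT_k$. This property does not depend on the samples. Put

$$t=\varepsilon/c\in(0,1),\qquad u=t-t^2/2,\qquad q=cu,$$

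and define

$$W_\theta(S)=\prod_{i=1}^{\theta}\Big(1+w_i\big(t\,x_i(S)-q\,y_i\big)\Big). \tag{3}$$

Every factor is positive, because $0<q<1/2$.

One can read $W_\theta(S)$ as the capital of a gambler who gains when $S$ covers a sample and pays when $S^\circ$ does. Section 4.2 shows that the greedy output never ends with a loss. Section 4.3 shows that the game is unfavorable for every bad set.

### 4.2. Node selection

This section is deterministic: it holds for any sets $R_i$ and any weights $w_i\in[0,1]$. Let

$$U(S)=\sum_{i=1}^{\theta}w_i\,y_i\,(1-x_i(S))$$

be the weight that $S^\circ$ covers and $S$ misses.

**Lemma 1.** *The greedy output satisfies $Z(S^*)\ge c\,Z(S^\circ)$ and $Z(S^*)\ge U(S^*)$.*

**Proof.** Each RR set counted in $U(S_j)$ is uncovered and contains one of the at most $k$ nodes of $S^\circ\setminus S_j$. The greedy choice therefore gives

$$Z(S_{j+1})-Z(S_j)\ge U(S_j)/k.$$

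Since $U(S_j)\ge Z(S^\circ)-Z(S_j)$, induction gives $Z(S^\circ)-Z(S^*)\le(1-1/k)^kZ(S^\circ)\le Z(S^\circ)/e$, which is the first claim. Since also $U(S_j)\ge U(S^*)$, adding the $k$ gains gives the second. □

**Lemma 2.** *The greedy output satisfies $W_\theta(S^*)\ge1$.*

**Proof.** We have $q(3+2t)=ct(3+t/2-t^2)\le\frac{49}{16}ct\le2t$, and hence

$$\frac q2\le\frac{q}{2(1-q)}\le\frac t3.$$

The bound $\log(1+z)\ge z-z^2/2$ for $z\ge0$ and the power series of $\log(1-q)$ now give

$$\begin{aligned}
\log(1+t)&\ge u,\\
\log(1+t-q)&\ge u-q+q(t-q/2)\ \ge\ u-q+\tfrac23tq,\\
\log(1-q)&\ge-q-\frac{q^2}{2(1-q)}\ \ge\ -q-\tfrac13tq.
\end{aligned}$$

Together with the trivial case $x=y=0$, these lines say that for all $x,y\in\{0,1\}$,

$$\log(1+tx-qy)\ \ge\ u\,(x-cy)+tq\,\big(\tfrac23y-y(1-x)\big). \tag{4}$$

By concavity, $\log(1+wz)\ge w\log(1+z)$ for $w\in[0,1]$ and $z>-1$. Summing Inequality (4) over the samples with weights $w_i$ thus yields

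$$\log W_\theta(S^*)\ \ge\ u\,\big(Z(S^*)-cZ(S^\circ)\big)+tq\,\big(\tfrac23Z(S^\circ)-U(S^*)\big).$$

Let $\Delta=Z(S^*)-cZ(S^\circ)$. Lemma 1 gives $\Delta\ge0$ and $U(S^*)\le Z(S^*)$. As $2/3>c$, the last bracket is at least $-\Delta$. Therefore

$$\log W_\theta(S^*)\ge(u-tq)\Delta=u(1-ct)\Delta\ge0.\qquad\square$$

**Example.** Take $t=1/2$ and unit weights. Suppose that $S^\circ$ covers 100 RR sets and $S$ covers 64, so that $S$ meets the ratio $c$. If no RR set is covered by both, then $\log W_\theta(S)\approx-1.1$. The ratio alone is thus not enough for Lemma 2. If $S$ is the greedy output, the second claim of Lemma 1 forces at least 36 RR sets to be covered by both. With exactly 36, we get $\log W_\theta(S)\approx2.4$.

### 4.3. Sampling size

It remains to compute one expectation.

**Theorem 1.** *Run Algorithm 1 with a fixed number $\theta$ of independent samples from a valid strategy with coefficient $\mathcal C$. If $\theta\ge\lambda_0/OPT_k$, where*

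$$\lambda_0=\frac{2c\,\mathcal C\log(N/\delta)}{\varepsilon^2}, \tag{5}$$

*then $\sigma(S^*)\ge(1-1/e-\varepsilon)OPT_k$ with probability at least $1-\delta$. In particular, this holds if $\theta\ge\lambda/OPT_k$.*

**Proof.** A bad set $S$ has $\sigma(S)<c(1-t)OPT_k$. By Eq. (1), each factor of $W_\theta(S)$ has mean

$$1+\frac{t\,\sigma(S)-q\,OPT_k}{\mathcal C}\ \le\ 1+\big(ct(1-t)-q\big)\frac{OPT_k}{\mathcal C}\ =\ 1-\frac{\varepsilon^2\,OPT_k}{2c\,\mathcal C}. \tag{6}$$

Let $T_\theta=\sum_{S\text{ bad}}W_\theta(S)$. If $S^*$ is bad, then $T_\theta\ge1$ by Lemma 2. Markov's inequality and the independence of the samples give

$$\Pr[S^*\text{ is bad}]\ \le\ \mathbb E[T_\theta]\ \le\ N\exp\Big(-\frac{\theta\,\varepsilon^2\,OPT_k}{2c\,\mathcal C}\Big)\ \le\ \delta. \tag{7}$$

Finally, dropping the first summand in Eq. (2) shows that $\lambda>\lambda_0$. □

This completes the proof of the main theorem of [5]. The next two sections are not needed for it.

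### 4.4. Data-dependent sampling size

In practice $OPT_k$ is unknown, and $\theta$ is often computed from the same samples that are used to select the seeds. The sum $T_\theta$ also handles this case, by the standard stopping argument behind Ville's inequality [13].

**Theorem 2.** *Draw an infinite sequence of independent samples from a valid strategy, and let $\theta_0=\lceil\lambda_0/OPT_k\rceil$. With probability at least $1-\delta$, simultaneously for all $\theta\ge\theta_0$, greedy selection on the first $\theta$ samples returns a $(1-1/e-\varepsilon)$-approximation.*

**Proof.** Let $\tau$ be the first $\theta\ge\theta_0$ with $T_\theta\ge1$, and let $\tau=\infty$ if there is none. By Lemma 2, it suffices to show that $\Pr[\tau<\infty]\le\delta$.

By Inequality (6), the conditional mean of $T_{j+1}$ given the first $j$ samples is at most $T_j$. These samples also determine whether $\tau>j$. Hence, for $j\ge\theta_0$,

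$$\mathbb E\big[T_{\min(\tau,j+1)}-T_{\min(\tau,j)}\big]=\mathbb E\big[\mathbf 1_{\{\tau>j\}}(T_{j+1}-T_j)\big]\le0.$$

With Inequality (7), this gives $\Pr[\tau\le j]\le\mathbb E[T_{\min(\tau,j)}]\le\mathbb E[T_{\theta_0}]\le\delta$. Now let $j\to\infty$. □

Consequently, for any random sampling size $\tilde\theta$,

$$\Pr\big[\tilde\theta\ge\lambda/OPT_k\text{ and the output on the first }\tilde\theta\text{ samples is bad}\big]\le\delta.$$

For $\mathcal M\equiv1$, uniform roots, unit weights and $\delta=|V|^{-\ell}$, this is the inequality that W. Chen [4, Eq. (6)] identifies as missing from the proof of the approximation guarantee of *IMM*. It therefore holds for the unmodified algorithm.

### 4.5. Optimal strategy

Both $\lambda$ and $\lambda_0$ are proportional to $\mathcal C$. The strategy that is optimal in [5], which is the weighted sampling of [8], thus remains optimal for the new bound. This can be checked directly.

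**Proposition 1.** *Every valid strategy has $\mathcal C\ge\sum_v\mathcal M(v)$. Equality holds for $a_v=1$ and $b_v=\mathcal M(v)/\sum_{v'}\mathcal M(v')$.*

**Proof.** Taking $S=V$ in Eq. (1) gives $\sum_v\mathcal M(v)=\mathcal C\,\mathbb E[w_1]\le\mathcal C$. For fixed live edges, $S$ meets the RR set of $v$ exactly when $S\rightsquigarrow v$. Hence $\mathbb E[w_1x_1(S)]=\sum_va_vb_v\Pr(S\rightsquigarrow v)$, which equals $\sigma(S)/\sum_v\mathcal M(v)$ for the stated strategy. □

## 5. Comparative evaluation

The algorithm is unchanged, so the comparison is analytical.

### 5.1. Proof structure

Table 2 compares the proof of Theorem 1 with the two-event argument in its simplest form, that is, with Chernoff bounds in place of martingales.

**Table 2.** Ingredients of the two proofs.

| | Two-event argument [5,11] | Sections 4.1–4.3 |
|---|---|---|
| Concentration inequalities imported | Upper and lower tail bounds | None |
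| Kinds of failure event | Two | One |
| Division of $\varepsilon$ and $\delta$ | Required | None |
| Sampling sizes | Two, then balanced | One |
| Greedy inequalities used | One | Two, from the same step |
| Sum over bad sets | Required | Required |
| Resulting threshold | $\lambda$ | $\lambda_0<\lambda$ |

The price of the simplification is the second claim of Lemma 1, which takes one sentence, and the deterministic calculation in Lemma 2. These replace both tail bounds together with their proofs, the two lemmas that apply them, and the final balancing. In [5], that material is Lemmas 3–7 and the proof of Theorem 2.

### 5.2. Sampling size

By Eqs. (2) and (5),

$$\frac{\lambda}{\lambda_0}=\frac{\big(\sqrt{c\log(2/\delta)}+\sqrt{\log(2N/\delta)}\big)^2}{\log(N/\delta)}.$$

For $|V|=10^6$ and $\delta=1/|V|$, the ratio is about 2.5, 1.6 and 1.3 for $k=1$, $10$ and $50$, respectively. For fixed $\delta$, it tends to 1 as $N$ grows. The asymptotic order of the sampling size is unchanged.

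## 6. Conclusion

This paper proves the approximation theorem for *GRIS-SIM* by attaching one product to each seed set. Greedy selection makes the product at least 1, while a bad set makes its expectation exponentially small. The proof covers every valid strategy and the full parameter range of the original theorem. It also lowers the sampling size and extends to sizes that depend on the samples.

The argument has two limitations. First, it uses both inequalities of Lemma 1. It applies to the greedy rule of *GRIS-SIM* and to any rule that satisfies them, whereas the two-event argument needs only the ratio $1-1/e$ on the samples. Second, we do not claim that the constant $2(1-1/e)$ in Eq. (5) is the best possible. A sharper bound on the overlap between the greedy and optimal sets might reduce it.
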